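\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mypara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Dec}{\mathrm{Dec}}

\title{Limit-Average Trace Distances\\ Are Quasi-NP-Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interface simulation distance is an efficiently computable upper bound
on the \emph{trace distance}, the long-run cost of correcting the worst
behavior of a component into a behavior of its specification. We show that
the trace distance itself is hard to approximate, already for interfaces
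without inputs. Fix an error model in which every substitution has a finite
price and the matrix of prices has game value $\rho>0$. For unit prices on
$q$ actions, $\rho=1-1/q$. For every $\varepsilon>0$, distinguishing
distance $0$ from distance at least $\rho-\varepsilon$ is NP-hard under
reductions that run in time $n^{O(\log\log n)}$. With $\varepsilon$ in place
of $0$, this holds even for deterministic specifications. The hard instances
use the one-state component that allows every output, and for this component
the constant $\rho$ is optimal. For strongly connected specifications,
additive approximation is in NP. Without any complexity assumption, we show
that a deterministic over-approximation of an $n$-state specification can
require $2^{n^{\Omega(1/\log\log n)}}$ states, even if it may add behaviors
at any distance below $\rho-\varepsilon$. The proofs rest on an error
correcting code in which each message symbol is list-decoded by a small
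deterministic automaton. Two case studies transfer the hardness to covering
radii of sofic shifts and to the edit distance between regular languages.
\end{abstract}

\section{Introduction}

A behavioral interface describes the sequences of actions that a component
may perform~\cite{AH01}. A component can be compared with a specification by
trace inclusion or by simulation. Trace inclusion depends only on observable
behavior, but it is PSPACE-complete. Simulation is a sufficient condition
that can be checked in polynomial time. {\v C}ern\'y, Chmel\'{\i}k,
Henzinger and Radhakrishna~\cite{CCHR12}, building on~\cite{CHR12}, made the
second notion quantitative. An \emph{error model} prices the substitution of
one action for another, and the \emph{interface simulation distance} is the
long-run price that the specification must pay to follow the component step
by step. The same error model also defines a \emph{trace distance}, in which
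the specification sees an entire behavior before matching it.

The two distances can be far apart. Take the outputs $0$ and $1$, with unit
prices. Consider a specification with states $0$ and $1$, where state $a$
outputs $a$ and moves to either state. Apart from the first letter, it
allows every behavior, so every component has trace distance $0$ from it.
But a component that is free to choose its outputs can always contradict the
current state, and has simulation distance $1$. A designer who ranks
components by distance would therefore like to know whether some efficient
method gives a more faithful answer.

The hardness of trace inclusion does not settle this question. Consider the
specification that allows a sequence of blocks of length $2N$ if the two
halves of each block differ. It has $O(N^2)$ states, and determinizing it
takes $2^{\Omega(N)}$ states. Yet every behavior can be corrected by changing
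one letter per block. Up to an error of $1/(2N)$, the specification has one
state. The classical hardness proofs~\cite{SM73} have the same weakness: the
automaton looks for one local defect in a long word, and a few changed
letters create one. It is thus conceivable that tolerating a small error
rate makes trace inclusion easy. For the edit distance with block moves,
this is in fact a theorem~\cite{FMR10}.

We show that for substitution errors the opposite holds. We consider
interfaces without inputs and a fixed error model $M$ with finite prices,
and we assume that
\begin{equation}\label{eq:rho}
 \rho \;=\; \max_{\pi}\ \min_{a}\ \sum_b \pi(b)\,M(a,b)
\end{equation}
is positive. Here $\pi$ ranges over probability distributions on actions,
and $M(a,b)$ is the price of matching $b$ by $a$. Let $U$ be the one-state
component that allows every output, and fix $\varepsilon>0$.

First, distinguishing trace distance $0$ from trace distance at least
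$\rho-\varepsilon$ is \emph{quasi-NP-hard}, by which we mean NP-hard under
deterministic reductions running in time $n^{O(\log\log n)}$
(Theorem~\ref{thm:hard}). The component is $U$. A gap between $\varepsilon$
and $\rho-\varepsilon$ remains hard for deterministic specifications, for
which trace inclusion is in polynomial time. For $U$ the bound is sharp.
Inspecting only the constant behaviors $aaa\cdots$ estimates the distance
with additive error $\rho/2$. No polynomial-time algorithm achieves a
smaller constant unless
$\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.

Second, for strongly connected specifications, approximation within
$\varepsilon$ is in NP (Proposition~\ref{prop:np}). Our hard instances are
strongly connected, so for this class the complexity is determined up to
quasi-polynomial reductions.

Third, tolerating errors does not make determinization cheap. There are
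$n$-state specifications such that a deterministic interface that allows all
their behaviors, and stays at distance below $\rho-\varepsilon$, needs
$2^{n^{\Omega(1/\log\log n)}}$ states (Theorem~\ref{thm:det}). This bound is
unconditional.

Both lower bounds come from one construction (Theorem~\ref{thm:code}). We
encode a message of $K$ symbols so that, for each symbol, a deterministic
automaton with $K^{O(\log\log K)}$ states produces a constant-size list that
contains it, even after corruptions of average price $\rho-\varepsilon$. The
code has $\log K$ levels. A decoder that loses a constant factor of its
error tolerance at each level would be useless. Our decoder charges such a
loss only to evidence that it discards, and each unit of evidence is
discarded at most once.

\mypara{Related work.}
Linear and branching distances are compared in~\cite{AFS09}. Inclusion of
general limit-average automata is undecidable~\cite{DDGRT10}. The closest
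work concerns distances between regular languages. Benedikt, Puppis and
Riveros~\cite{BPR14} compute the asymptotic number of edits per letter
needed to repair one regular language into another, and Fisman and
Meirom~\cite{FM26} study asymptotic Hausdorff distances between languages.
For unit prices, the trace distance to $U$ corresponds to the covering
radius of a constrained system, studied by Elimelech, Meyerovitch and
Schwartz~\cite{EMS24}. Meyerovitch and Young~\cite{MY26} proved that this
radius is rational and computable for primitive sofic shifts. Exact
computation is NP-hard already for explicitly listed block
codes~\cite{FL97}. We know of no earlier hardness result for approximating
these distances between automata within an additive constant.

Codes that can be decoded in one pass with little memory were constructed by
Gupta and Zhang~\cite{GZ23} and by Gupta, Guruswami and
Singhal~\cite{GGS25}. Their codes are shorter than ours, but their decoders
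are randomized. Our reduction needs deterministic decoders. We use several
classical ideas: concatenation and decoding with reliability
information~\cite{For66}, elimination of one variable at a time from a
polynomial~\cite{LFKN92}, the argument behind the Johnson bound, and the
frequent-items algorithm of Misra and Gries~\cite{MG82}. List decoding of
tensor codes without a memory restriction is studied in~\cite{GGR11}.

\section{Trace Distances}

\subsection{Interfaces and Error Models}

We use the broadcast interface automata of~\cite{CCHR12} with an empty set
of inputs. Our lower bounds therefore apply to any extension of the trace
distance to interfaces with inputs.

Fix a set $\Sigma$ of $q$ output actions. An \emph{interface} $F$ is a
finite directed graph with an initial state and with edges labelled by
$\Sigma$, in which every state has an outgoing edge. Its \emph{traces} are
the labels of the infinite paths from the initial state. They form the set
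$L(F)\subseteq\Sigma^\omega$. The interface is \emph{deterministic} if the
edges leaving each state have distinct labels. It is \emph{primitive} if it
is strongly connected and the greatest common divisor of its cycle lengths
is $1$. The one-state interface $U$ has $L(U)=\Sigma^\omega$.

An \emph{error model} is a function $M:\Sigma\times\Sigma\to\NN$ that
vanishes on the diagonal and satisfies the triangle inequality. Unlike
in~\cite{CCHR12}, no substitution is forbidden. For words of equal length,
let $c(y,x)=\sum_i M(y_i,x_i)$. The \emph{Hamming model} has $M(a,b)=1$ for
all $a\ne b$, and its value in~\eqref{eq:rho} is $\rho=1-1/q$.

Throughout, $M$ is fixed, $\rho>0$, and $W$ is the largest price. Thus
$q\geq2$ and $\rho\le W$. We fix a rational distribution $\pi$ that attains
the maximum in~\eqref{eq:rho}. The accuracy $\varepsilon$ is a fixed rational
number with $0<\varepsilon<\rho$. Implicit constants may depend on $M$ and
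$\varepsilon$. Logarithms are binary, and $[K]=\{1,\dots,K\}$.

\subsection{Simulation and Trace Distances}

For a specification $F$, a word $x\in\Sigma^\omega$ and a component $G$, let
\[
 \dist(F,x)=\inf_{y\in L(F)}\ \liminf_{t\to\infty}\
     \frac1t\sum_{i=1}^{t}M(y_i,x_i),
 \qquad
 D(F,G)=\sup_{x\in L(G)}\dist(F,x).
\]
We call $D(F,G)$ the \emph{trace distance}. It is $0$ if
$L(G)\subseteq L(F)$.

The limit-average interface simulation distance of~\cite{CCHR12} is the
value of a game in which Player~1 builds a path of $G$, and Player~2 answers
each edge immediately with an edge of $F$. An optimal strategy of Player~2,
played against a path labelled $x$, produces a candidate $y$ for the infimum
above. Hence the simulation distance is at least $D(F,G)$.

\subsection{Complexity: Upper Bounds}

We begin with the two upper bounds that our main theorem will match. The
first looks only at constant behaviors.

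\begin{proposition}\label{prop:trivial}
The number $e(F)=\max_{a\in\Sigma}\dist(F,a^\omega)$ is computable in
polynomial time, and $e(F)\le D(F,U)\le e(F)+\rho$.
\end{proposition}

\begin{proof}
Give each edge labelled $b$ the weight $M(b,a)$. Then $\dist(F,a^\omega)$ is
the least mean weight of a reachable cycle, which is computable in
polynomial time~\cite{Karp78}. It is attained, as a limit, by an ultimately
periodic trace $y^a$.

The first inequality is immediate. For the second, let $x\in\Sigma^\omega$,
and choose a sequence of prefixes whose letter frequencies converge to a
distribution $\pi'$. By~\eqref{eq:rho}, some $a$ satisfies
$\sum_b\pi'(b)M(a,b)\le\rho$. Now average
$M(y^a_i,x_i)\le M(y^a_i,a)+M(a,x_i)$ over these prefixes.
\end{proof}

The second bound says that a large distance has a short certificate.

\begin{proposition}\label{prop:np}
There is a nondeterministic polynomial-time procedure that takes a strongly
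connected interface $F$ and an arbitrary interface $G$, and whose largest
possible output $v$ satisfies $|v-D(F,G)|\le\varepsilon$.
\end{proposition}

\begin{proof}
Let both interfaces have at most $n$ states. Let $g\le n$ be the period of
$F$, and let $Q_0$ be the set of its states that are reachable in a multiple
of $g$ steps. Paths of length $g$ define a primitive graph on $Q_0$. By
Wielandt's bound~\cite{Wie50}, any two states of $Q_0$ are joined by a path
of length exactly $\gamma=gn^2$. Put $T=\gamma\lceil W/\varepsilon\rceil$.
For $w\in\Sigma^T$, let $\delta(w)$ be the least value of $c(y,w)$ over the
labels $y$ of paths that start in $Q_0$. It is computable by dynamic
programming.

Add to $G$ a step counter modulo $g$. The procedure guesses a path of length
$T$ that starts in a reachable state with counter $0$ and stays in one
strongly connected component. If its label is $w$, the procedure outputs
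$\delta(w)/T$.

Such a path can be closed to a cycle in at most $ng\le\gamma$ further steps.
Repeating the cycle gives a trace of $G$ in which each of the repeated
copies of $w$ starts after a multiple of $g$ steps. Hence
$D(F,G)\ge\delta(w)/(T+\gamma)\ge\delta(w)/T-\varepsilon$.

Conversely, every infinite path eventually stays in one component. So a
suffix of any $x\in L(G)$, starting after a multiple of $g$ steps, splits
into words $w$ with $\delta(w)\le vT$. Choose an optimal path of $F$ for each
of them. Replace its first $\gamma$ steps by a path from the state where the
preceding part ended. This adds at most $\gamma W\le\varepsilon T$ per word,
so $\dist(F,x)\le v+\varepsilon$.
\end{proof}

\section{Hardness of Trace Distances}

This section first constructs the code and its decoders, and then derives
the lower bounds for approximation and determinization. A \emph{streaming
algorithm} is a deterministic algorithm that reads its input once, from left
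to right. Its \emph{memory} is the information retained between input items.

\subsection{Finding Heavy Lines}

Let $\FF$ be a field with $s$ elements. A \emph{line} is an affine function
$\lambda:\FF\to\FF$, identified with its graph in $\FF^2$. Distinct lines
share at most one point. For a nonnegative function $w$ on a finite set,
$|w|$ denotes the sum of its values.

The Misra--Gries algorithm~\cite{MG82} uses $h$ counters to output at most
$h$ items, including every item that makes up more than a fraction $1/(h+1)$
of a stream. It works by discarding groups of distinct items. The next lemma
adapts this idea to lines through a stream of points. The main error term is
proportional to the number of tokens that the output does \emph{not} account
for.

\begin{lemma}\label{lem:lines}
Let $k\ge2$. Consider streams of $\tau\le s^2$ tokens, each placed on a
point of $\FF^2$, with at most $s$ tokens on any point. A streaming
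algorithm with $O(k^2\log s)$ bits of memory outputs a function $\Omega$
from lines to $\NN$ with the following properties.
\begin{enumerate}
\item Fewer than $k$ lines have $\Omega(\lambda)>0$, each of them contains
two distinct points of the stream, and $|\Omega|\le\tau$.
\item The number of tokens on any line $\lambda$ is at most
$\Omega(\lambda)+\frac2k(\tau-|\Omega|)+2k^2s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The algorithm keeps a pool of tokens and a collection of bundles. A
\emph{bundle} of a line consists of $k$ tokens on distinct points of that
line. Each arriving token joins the pool. As long as the pool occupies $k^2$
distinct points, the algorithm does the following.
\begin{itemize}
\item If no line contains $k$ of these points, it discards one token from
each of the $k^2$ points.
\item Otherwise, it picks $k$ of the points on a common line, and moves one
token from each into a new bundle of that line. If $k$ distinct lines now
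have bundles, it discards one bundle of each.
\end{itemize}
The loop terminates because the pool shrinks. At the end of the stream,
$\Omega(\lambda)$ is the number of tokens in the remaining bundles of
$\lambda$. This gives the first property. The algorithm stores at most $k^2$
points with their multiplicities, and at most $k$ lines with their numbers
of bundles. It does not store the contents of bundles.

Fix a line $\lambda$. Tokens are discarded in groups of $k^2$. A group of
the first kind has fewer than $k$ tokens on $\lambda$. A group of the second
kind has at most $k$ such tokens in a bundle of $\lambda$, and at most one in
each other bundle. Thus at most a fraction $2/k$ of the discarded tokens lie
on $\lambda$, and at most $\tau-|\Omega|$ tokens are discarded.

Every other token on $\lambda$ is in a remaining bundle of $\lambda$, in the
pool, or in a remaining bundle of another line. Tokens of the last two kinds
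occupy at most $k^2+k$ points of $\lambda$, so there are at most $2k^2s$ of
them.
\end{proof}

\subsection{The Outer Code}

The outer code lists the values of a multilinear polynomial
$P:\FF^r\to\FF$ in lexicographic order. Its decoder receives a short list of
candidates for each value. It must produce a short list for $P(j)$, at a
point $j$ fixed in advance. The size of the output list does not depend
on~$r$.

\begin{lemma}\label{lem:outer}
Let $h,r\ge1$, $k=7h^2$, $s\ge3k^3r$ and $j\in\FF^r$. A streaming algorithm
with $O(rk^2\log s)$ bits of memory reads sets $L_z\subseteq\FF$ of size at
most $h$, for $z\in\FF^r$ in lexicographic order, and outputs a set $L$ of
size at most $k$. For every multilinear polynomial $P$:
\begin{enumerate}
\item if $P(z)\in L_z$ for at least a fraction $1/h$ of the points $z$, then
$P(j)\in L$;
\item if $L_z\subseteq\{P(z)\}$ for all $z$, then $L\subseteq\{P(j)\}$.
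\end{enumerate}
\end{lemma}

\begin{proof}
For every prefix $z\in\FF^i$, $0\le i\le r$, we compute a summary
$w_z:\FF\to\NN$ with $|w_z|\le s$ and at most $k$ nonzero values. For $i=r$,
let $w_z$ be $\lfloor s/h\rfloor$ on $L_z$ and $0$ elsewhere. For
$z\in\FF^{i-1}$, run the algorithm of Lemma~\ref{lem:lines} with
$w_{zt}(\xi)$ tokens on each point $(t,\xi)$. From its output $\Omega$,
define
\[
 w_z(\xi)=\Big\lfloor\frac1s
       \sum_{\lambda:\ \lambda(j_i)=\xi}\Omega(\lambda)\Big\rfloor .
\]
Then $|w_z|\le|\Omega|/s\le s$. The output $L$ is the support of the summary
of the empty prefix. In lexicographic order, only one run of the algorithm
of Lemma~\ref{lem:lines} is active for each prefix length. This gives the
memory bound.

Fix $P$. For $z\in\FF^i$, let $\alpha_z$ be the average of
$w_{zz'}(P(zz'))$ over $z'\in\FF^{r-i}$. We prove by downward induction on
$i$ that
\begin{equation}\label{eq:inv}
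 \alpha_z\ \le\ w_z\big(P(z,j_{i+1},\dots,j_r)\big)
     +\frac2k\big(s-|w_z|\big)+3k^2(r-i).
\end{equation}
This is clear for $i=r$. Let $z\in\FF^{i-1}$. Since $P$ is multilinear,
$\lambda(t)=P(z,t,j_{i+1},\dots,j_r)$ is a line. The stream for $z$ has
$\tau=\sum_t|w_{zt}|$ tokens, of which $\sum_t w_{zt}(\lambda(t))$ lie on
$\lambda$. Average~\eqref{eq:inv} over the prefixes $zt$ and apply
Lemma~\ref{lem:lines}:
\begin{align*}
 \alpha_z
 &\le \frac1s\Big(\Omega(\lambda)+\frac2k(\tau-|\Omega|)+2k^2s\Big)
      +\frac2k\Big(s-\frac\tau s\Big)+3k^2(r-i)\\
 &=\frac{\Omega(\lambda)}s+\frac2k\Big(s-\frac{|\Omega|}s\Big)
      +2k^2+3k^2(r-i).
\end{align*}
Since $\Omega(\lambda)/s\le w_z(\lambda(j_i))+1$ and $|w_z|\le|\Omega|/s$,
this proves~\eqref{eq:inv} for $z$.

If $P(j)\notin L$, then~\eqref{eq:inv} bounds the average at the empty prefix
by $2s/k+3k^2r\le3s/k$. Under the hypothesis of the first claim, this
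average is at least $\lfloor s/h\rfloor/h\ge s/(2h^2)>3s/k$. So
$P(j)\in L$.

For the second claim, we show by the same induction that $w_z$ vanishes
outside $P(z,j_{i+1},\dots,j_r)$ for $z\in\FF^i$. In the inductive step, all
tokens lie on the line $\lambda$ above. A line in the support of $\Omega$
contains two distinct points of the stream, so it equals $\lambda$.
\end{proof}

\subsection{The Inner Code}

We next translate field elements into actions. The inner word for a value
$\xi$ also depends on its position $z$. This will allow a decoder to find
out where in the codeword it is. Put
\[
 A=\lceil4W/\varepsilon\rceil,\qquad k_0=\lceil16qW^2/\varepsilon^2\rceil .
\]
Given words $I(z,\xi)\in\Sigma^{A\ell}$ for $z\in\FF^r$ and $\xi\in\FF$, a
\emph{piece} is a triple $(z,\xi,o)$ with $0\le o\le(A-1)\ell$. We also use
it to denote the factor of length $\ell$ at offset $o$ in $I(z,\xi)$. A word
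$y\in\Sigma^\ell$ \emph{lists} a piece $f$ if
$c(y,f)<(\rho-\varepsilon/2)\ell$.

\begin{lemma}\label{lem:inner}
For some $\ell=O(r\log s)$, one can compute words $I(z,\xi)$ in time
$s^{O(r)}$ such that:
\begin{enumerate}
\item every word lists at most $k_0$ pieces;
\item every piece lists itself and no other piece;
\item no constant word $a^\ell$ lists a piece.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\eta=\varepsilon^2/(24q^2W^2)$. We require that, for all distinct
pieces $f,f'$ and all $a,b\in\Sigma$,
\begin{equation}\label{eq:indep}
 \Big|\tfrac1\ell\,\#\{i:f_i=a,\ f'_i=b\}-\pi(a)\pi(b)\Big|\le\eta .
\end{equation}
Choose all letters of all inner words independently according to $\pi$. For
each $i$, the letters $f_i$ and $f'_i$ are different random variables, so the
frequency in~\eqref{eq:indep} has mean $\pi(a)\pi(b)$. It depends on at most
$2\ell$ letters, and each changes it by at most $2/\ell$. By the bounded
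differences inequality, \eqref{eq:indep} fails with probability at most
$2e^{-\eta^2\ell/4}$. There are at most $q^2(s^{r+1}A\ell)^2$ conditions. For
a suitable $\ell=O(r\log s)$, the expected number of failures is below $1$.

Now fix the letters one at a time, without increasing this conditional
expectation. Each conditional probability is computed by enumerating at most
$q^{2\ell}$ assignments. In time $s^{O(r)}$ we obtain words
satisfying~\eqref{eq:indep}. Summing over one letter shows that the
frequency of each $b$ in each piece is within $q\eta$ of $\pi(b)$.

By the choice of $\pi$, we have $\sum_b\pi(b)M(a,b)\ge\rho$ for every $a$.
Hence both $c(f,f')/\ell$, for distinct pieces, and $c(a^\ell,f)/\ell$ are at
least $\rho-q^2W\eta\ge\rho-\varepsilon/2$. Together with $c(f,f)=0$, this
proves the last two claims.

For the first claim, consider vectors indexed by $[\ell]\times\Sigma$, with
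the standard inner product divided by $\ell$. Put $Y(i,b)=M(y_i,b)$ and
$e_f(i,b)=\mathbf 1[f_i=b]-\pi(b)$. Then
$c(y,f)/\ell\ge\rho+\langle Y,e_f\rangle$, so every listed piece has
$\langle Y,e_f\rangle<-\varepsilon/2$. Moreover $\|Y\|^2\le qW^2$ and
$\|e_f\|^2\le2$. For distinct pieces, the frequency bounds give
$\langle e_f,e_{f'}\rangle\le3q\eta$. If $y$ lists $\nu$ pieces, apply the
Cauchy--Schwarz inequality to $Y$ and the sum of their vectors:
\[
 \nu^2\varepsilon^2/4\ \le\ qW^2(2\nu+3q\eta\nu^2)
   \ =\ 2qW^2\nu+\nu^2\varepsilon^2/8 .
\]
Thus $\nu\le k_0$.
\end{proof}

\subsection{Decoding by Finite Automata}

We now combine the two codes. A primitive specification can shift its blocks
relative to the behavior of the component at no long-run cost. The decoders
must therefore work for every cyclic shift of a codeword. They read several
periods, and use the early ones to find candidates for the shift.

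\begin{theorem}\label{thm:code}
There are integers $\kappa$ and $J\ge4W/\varepsilon$, depending only on $M$
and $\varepsilon$, with the following property. For every fixed $\Lambda$
and every $K\ge4$, there are a length $m\ge K$, an encoding
$E:[\Lambda]^K\to\Sigma^m$, and maps $\Dec_1,\dots,\Dec_K$ from $\Sigma^{Jm}$
to subsets of $[\Lambda]$ of size at most $\kappa$, such that for all
$u\in[\Lambda]^K$ and $j\in[K]$:
\begin{enumerate}
\item if $x$ is a factor of $E(u)^\omega$ of length $Jm$ and
$c(y,x)\le(\rho-\varepsilon)Jm$, then $u_j\in\Dec_j(y)$;
\item $\Dec_j(E(u)^J)=\{u_j\}$;
\item $c(a^m,E(u))\ge(\rho-\varepsilon)m$ for every $a\in\Sigma$.
\end{enumerate}
The set $\Dec_j(y)$ is determined by the last state of a deterministic
automaton that reads $y$ and counts its steps. These automata have
$K^{O(\log\log K)}$ states and can be constructed in time
$K^{O(\log\log K)}$.
\end{theorem}

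\begin{proof}
Put $J=8A$, $h=4Ak_0$, $k=7h^2$ and $\kappa=J^2hk$. Let
$r=\lceil\log K\rceil$, and let $s$ be the least power of two that is at
least $\max(\Lambda,3k^3r)$. Thus $s=O(r)$. Identify $[\Lambda]$ with a
subset of $\FF$, and $[K]$ with a subset of $\{0,1\}^r$.

\mypara{Encoding.}
Let $P_u$ be the multilinear polynomial with $P_u(j)=u_j$ for $j\in[K]$ and
with value $0$ on the rest of $\{0,1\}^r$. Let $E(u)$ be the concatenation of
the words $I(z,P_u(z))$ of Lemma~\ref{lem:inner}, in lexicographic order of
$z\in\FF^r$. Its length is $m=s^rA\ell\ge K$. It is a concatenation of
pieces, so Lemma~\ref{lem:inner}(3) gives the third claim.

\mypara{Decoding.}
Number positions from $0$. Cut $y$ into $J$ \emph{rounds} of length $m$, and
each round into \emph{windows} of length $\ell$. A \emph{shift}
$\varphi\in\mathbb Z_m$ aligns position $i$ of $y$ with position
$i+\varphi\bmod m$ of a codeword. A \emph{copy} for $\varphi$ is an interval
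of $y$ aligned with the positions $0,\dots,m-1$. It splits into $s^r$
intervals of length $A\ell$, one for each $z$.

At the end of each window, the decoder computes the pieces that the window
lists. For each listed piece $(z,\xi,o)$, it casts a vote for the shift that
aligns the window with offset $o$ in the inner word at position $z$. In each
round, it processes the votes by the Misra--Gries algorithm with $h$
counters. The resulting shifts become \emph{candidates} at the end of the
round, and remain so. There are at most $Jh$ candidates in all.

For each candidate, and each of its copies that lies after the round in
which it became a candidate, the decoder runs the algorithm of
Lemma~\ref{lem:outer} for the point $j$. The set $L_z$ consists of those
$\xi$ for which some window inside the interval of $z$ lists a piece of the
form $(z,\xi,o)$. It has at most $Ak_0\le h$ elements. Finally, $\Dec_j(y)$
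is the union of all outputs, intersected with $[\Lambda]$. Each candidate
has at most $J$ copies, so $|\Dec_j(y)|\le\kappa$.

The decoder stores its position, one window, the vote counters, the
candidates, one active run and one set $L_z$ per candidate, and the union of
the outputs. This takes $O(r\log s)$ bits. Its transition table can be
computed by enumerating the memory contents, in time
$s^{O(r)}=K^{O(\log\log K)}$.

\mypara{Correctness.}
Let $x$ and $y$ be as in the first claim, and let $\varphi$ be a shift at
which $x$ occurs in $E(u)^\omega$. Call a window \emph{good} if the
corresponding factor of $x$ lies inside one inner word, and the window lists
this piece. Let $\theta$ be the fraction of good windows. At most a fraction
$1/A$ of the windows cross a boundary between inner words. Every other
window that is not good costs at least $(\rho-\varepsilon/2)\ell$. Hence
\[
 (1-\theta-1/A)(\rho-\varepsilon/2)\le\rho-\varepsilon .
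\]
It follows that $\theta+1/A\ge\varepsilon/(2W)\ge2/A$, so $\theta\ge1/A$.

Call a round \emph{rich} if at least a fraction $1/(2A)$ of its windows are
good. At least $J/(2A)=4$ rounds are rich. Each good window votes for
$\varphi$, and each window casts at most $k_0$ votes. So $\varphi$ receives
at least a fraction $1/(2Ak_0)>1/(h+1)$ of the votes in the first rich round,
and is a candidate from then on.

The third rich round is not the last round, and at least one round separates
it from the first rich round. It is therefore covered by at most two copies
for $\varphi$, and the decoder processes them. This round has at least
$s^r/2$ good windows, each inside one copy. So one copy has at least $s^r/4$
good windows. The interval of each $z$ contains at most $A$ windows. In this
copy, $P_u(z)\in L_z$ thus holds for at least a fraction $1/(4A)\ge1/h$ of
the points $z$. Lemma~\ref{lem:outer}(1) gives $u_j\in\Dec_j(y)$.

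If $y=E(u)^J$, every window lists exactly its own piece, by
Lemma~\ref{lem:inner}(2). The only candidate is then the shift $0$, and
$L_z=\{P_u(z)\}$ in each run. The second claim follows from the first claim
and Lemma~\ref{lem:outer}(2).
\end{proof}

\subsection{Inapproximability}

A \emph{constraint system} over $[\Lambda]$ has a set of variables and a list
of constraints. Each constraint specifies the allowed pairs of values for two
distinct variables. We use the following consequence of the PCP theorem and
the parallel repetition theorem.

\begin{theorem}[\cite{ALMSS98,Raz98}]\label{thm:pcp}
For every $\delta>0$ there are $\Lambda$ and a polynomial-time map from 3CNF
formulas to constraint systems over $[\Lambda]$ with the following property.
A satisfiable formula gives a satisfiable system. For an unsatisfiable
formula, every assignment satisfies less than a fraction $\delta$ of the
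constraints.
\end{theorem}

As in the classical reductions~\cite{SM73}, our specification guesses a
constraint and checks that it is violated. It reads the values of the
variables through the decoders of Theorem~\ref{thm:code}. Making the encoding
of a solution look like a violation is then expensive.

\begin{theorem}\label{thm:hard}
From a 3CNF formula of size $\nu$, one can construct in time
$\nu^{O(\log\log\nu)}$ a primitive interface $F_1$ and a primitive
deterministic interface $F_2$ such that:
\begin{enumerate}
\item if the formula is unsatisfiable, then $L(F_1)=\Sigma^\omega$ and
$D(F_2,U)\le\varepsilon$;
\item if it is satisfiable, then $D(F_1,U)$ and $D(F_2,U)$ are both at least
$\rho-\varepsilon$.
\end{enumerate}
In the second case there is a periodic word $x$ such that the label $y$ of
any path of length $t$, from any state of either interface, satisfies
$c(y,x_1\cdots x_t)\ge(\rho-\varepsilon)t-C$, with $C$ independent of the
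path.
\end{theorem}

\begin{proof}
We prove the lower bounds with $2\varepsilon$ in place of $\varepsilon$,
which suffices. Take $\kappa$ and $J$ from Theorem~\ref{thm:code}. They do
not depend on $\Lambda$, so we may apply Theorem~\ref{thm:pcp} with
$\delta=1/\kappa^2$. Let $K\ge4$, with $K=\nu^{O(1)}$, bound the numbers of
variables and constraints of the resulting system. Take the code for
$\Lambda$ and $K$, and put $N=Jm$.

For a constraint $e$ on the variables $i$ and $j$, define
\[
 B_e=\{y\in\Sigma^N:\ \text{no pair in }\Dec_i(y)\times\Dec_j(y)
        \text{ satisfies }e\},
 \qquad B=\bigcup_e B_e .
\]
The product of two decoders is an acyclic deterministic automaton for $B_e$.
We note two facts.
\begin{itemize}
\item[(a)] If the formula is unsatisfiable, then $B=\Sigma^N$. Indeed,
suppose $y\notin B$, and give each constrained variable $j$ an independent
uniform value from $\Dec_j(y)$. Every constraint is then satisfied with
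probability at least $1/\kappa^2$, contradicting Theorem~\ref{thm:pcp}.
\item[(b)] If $u$ satisfies the system, then $c(y,x')>(\rho-\varepsilon)N$
for every $y\in B$ and every factor $x'$ of $E(u)^\omega$ of length $N$.
Otherwise $u_j\in\Dec_j(y)$ for all $j$, and $y$ lies in no $B_e$.
\end{itemize}

Fix distinct actions $a_0$ and $a_1$. Both interfaces have an initial state
with a loop labelled $a_0$. They contain the automata for all $B_e$, with the
accepting states merged into the initial state. In $F_1$, the start states of
these automata are also merged into the initial state. In $F_2$, the start
state for $e$ is reached by a \emph{header}: the action $a_1$, followed by
the index of $e$ written with $\lceil\log K\rceil$ letters from
$\{a_0,a_1\}$. The headers form a tree, and have a common length $H\le m$.
In both interfaces, delete all states that are not on a cycle through the
initial state. The results are primitive, and $F_2$ is deterministic.

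Suppose the formula is unsatisfiable. By (a), $L(F_1)=\Sigma^\omega$. For
$F_2$, cut any word into segments of length $H+N$. The last $N$ letters of a
segment lie in some $B_e$. Overwrite its first $H$ letters by the header of
$e$. This gives a trace of $F_2$ at average cost at most
$WH/N\le W/J\le\varepsilon$.

Suppose $u$ satisfies the system, and let $x=E(u)^\omega$. Consider any path
of length $t$. After removing at most $m+N$ letters at each end, its label
consists of some number $b\le t/N$ of blocks from $B$, their headers, and at
most $b+1$ runs of $a_0$. By (b), each block costs at least
$(\rho-\varepsilon)N$. Any $m$ consecutive letters of $x$ form a cyclic shift
of $E(u)$. So by Theorem~\ref{thm:code}(3), a run of length $i$ costs at
least $(\rho-\varepsilon)(i-m)$. The total cost is therefore at least
\[
 (\rho-\varepsilon)\big(t-2(m+N)-(2b+1)m\big)
 \ \ge\ (\rho-\varepsilon)(1-2/J)\,t-C
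 \ \ge\ (\rho-2\varepsilon)\,t-C,
\]
where $C=W(3m+2N)$. In particular, both distances are at least
$\rho-2\varepsilon$.
\end{proof}

Together with Proposition~\ref{prop:trivial}, this identifies the best
additive error for the component $U$.

\begin{corollary}\label{cor:sharp}
The distance $D(F,U)$ can be approximated in polynomial time with additive
error $\rho/2$. Fix any smaller error, and restrict $F$ to be primitive and
deterministic.
\begin{enumerate}
\item There is no polynomial-time algorithm with this error, unless
$\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.
\item Under the Exponential Time Hypothesis~\cite{IP01}, there is $\beta>0$
such that no algorithm with this error runs in time
$2^{n^{\beta/\log\log n}}$ on $n$-state interfaces.
\end{enumerate}
\end{corollary}

\begin{proof}
The estimate $e(F)+\rho/2$ has error at most $\rho/2$. For small
$\varepsilon$, an algorithm with a smaller error distinguishes the two cases
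of Theorem~\ref{thm:hard}, and thus decides 3SAT. This proves the first
claim. For the second, $n\le\nu^{O(\log\log\nu)}$ implies
$n^{\beta/\log\log n}\le\nu^{O(\beta)}$. The size $\nu$ is polynomial in the
number $v$ of variables. A sufficiently small $\beta$ would therefore give an
algorithm for 3SAT with running time $2^{o(v)}$.
\end{proof}

Theorem~\ref{thm:hard} also answers the question of the introduction. Take
any polynomial-time computable upper bound on $D$, such as a strengthening of
the simulation distance. Unless
$\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, it reports at least
$\rho-\varepsilon$ for some pair of interfaces with identical traces.

\subsection{Determinization}

A deterministic interface $F'$ with $L(F)\subseteq L(F')$ is a monitor for
$F$ that raises no false alarm. The distance $D(F,F')$ measures the worst
behavior that it lets through. We show that even a very permissive monitor
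can need many states. The specification is a robust version of the second
example in the introduction.

\begin{theorem}\label{thm:det}
For infinitely many $n$ there is a strongly connected interface $F$ with $n$
states such that every deterministic interface $F'$ with
$L(F)\subseteq L(F')$ and $D(F,F')<\rho-\varepsilon$ has
$2^{n^{\Omega(1/\log\log n)}}$ states.
\end{theorem}

\begin{proof}
Again we prove the claim with $2\varepsilon$ in place of $\varepsilon$. Put
$t=\lceil W/\varepsilon\rceil\ge2$, and take the code of
Theorem~\ref{thm:code} with $\Lambda=2t$. Write $N=Jm$ and $X_u=E(u)^J$. Let
$B$ consist of the words $y^1\cdots y^t$, with $y^i\in\Sigma^N$, such that
for some $j$ the sets $\Dec_j(y^1),\dots,\Dec_j(y^t)$ are pairwise disjoint.
By Theorem~\ref{thm:code}(2), $B$ contains $X_{u^1}\cdots X_{u^t}$ whenever
the messages $u^1,\dots,u^t$ have pairwise distinct values in some
coordinate.

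An automaton for $B$ guesses $j$, runs the decoder $t$ times, and remembers
the union of the outputs. Closing it into a loop and deleting useless states
gives a strongly connected $F$ with $L(F)=B^\omega$. Its number $n$ of states
satisfies $K\le n\le K^{O(\log\log K)}$.

Let $y^1\cdots y^t\in B$, with witness $j$. For any message $u$, at most one
of the sets $\Dec_j(y^i)$ contains $u_j$. By Theorem~\ref{thm:code}(1), each
of the other $t-1$ parts has $c(y^i,X_u)>(\rho-\varepsilon)N$. Therefore
\[
 \dist(F,X_u^\omega)\ge(1-1/t)(\rho-\varepsilon)\ge\rho-2\varepsilon,
\]
and $X_u^\omega\notin L(F')$ for every $u$.

Complete $F'$ by a sink state. Let $S$ be the set of states from which no word
of $B^*$ leads to the sink. It contains the initial state and not the sink,
and every word of $B$ maps $S$ into $S$. The run on $X_u^\omega$ reaches the
sink. Hence for each $u$ we can choose states $p_0,\dots,p_t$ such that
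$p_0\in S$, $p_t\notin S$, and $X_u$ leads from each $p_{i-1}$ to $p_i$.

Suppose that $t$ messages with the same tuple have pairwise distinct values
in some coordinate. Then a word of $B$ leads from $p_0$ to $p_t$, which is
impossible. So each tuple belongs to at most $(t-1)^K$ of the $(2t)^K$
messages, and there are at least $2^K$ tuples. Thus $F'$ has at least
$2^{K/(t+1)}-1$ states, where $K=n^{\Omega(1/\log\log n)}$.
\end{proof}

\section{Case Studies}

We apply the reduction to two distances that have been studied outside
interface theory. The first comes from constrained coding. The second allows
insertions and deletions.

\subsection{Covering Radius of Constrained Codes}

A primitive labelled graph presents a sofic shift. Let $\mathcal B_t$ be the
set of labels of its paths of length $t$, from arbitrary states. With $c$
given by the Hamming model, the \emph{covering radius}~\cite{EMS24,MY26} is
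\[
 \lim_{t\to\infty}\ \frac1t\,\max_{x\in\Sigma^t}\
     \min_{y\in\mathcal B_t}c(y,x).
\]
It is the fraction of symbols that must be changed, in the worst case, to
make a long word satisfy the constraint.

\begin{corollary}
Fix $q\ge2$ and $0<\varepsilon<1/4$. Given a primitive deterministic graph
over $q$ letters, it is quasi-NP-hard to distinguish covering radius at most
$\varepsilon$ from covering radius at least $1-1/q-\varepsilon$.
\end{corollary}

\begin{proof}
Use $F_2$ from Theorem~\ref{thm:hard}. In the unsatisfiable case, overwriting
headers changes at most $\varepsilon t+H$ of the first $t$ letters of any
word. In the satisfiable case, use the last assertion of that theorem.
\end{proof}

\subsection{Repair with Insertions and Deletions}

The \emph{edit distance} between two words is the least number of
substitutions, insertions and deletions that transform one into the other.
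The \emph{per-letter repair cost} of a language $R_1$ into a language $R_2$
is the limit superior, over increasingly long words $x\in R_1$, of the edit
distance from $x$ to $R_2$ divided by $|x|$~\cite{BPR14}. If moving a block
also counts as one operation, then approximate equivalence of
nondeterministic automata can be tested in polynomial time for any fixed
alphabet and accuracy~\cite{FMR10}. Without moves the problem is hard.

We use a result of Haeupler and Shahrasbi~\cite{HS17,HS18}. For every
$\varepsilon>0$ there is an alphabet $\Gamma$ such that, for every $N$, one
can construct deterministically in time polynomial in $N$ an
\emph{$\varepsilon$-self-matching} word $\sigma\in\Gamma^N$. This means that
every order-preserving matching of equal letters between two copies of
$\sigma$ has at most $\varepsilon N$ pairs $(i,i')$ with $i\ne i'$.

\begin{corollary}
For every $0<\delta<1$ there is an alphabet over which the following is
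quasi-NP-hard. Given nondeterministic finite automata for $R_1$ and $R_2$,
distinguish the case $R_1=R_2$ from the case in which the per-letter repair
cost of $R_1$ into $R_2$ is at least $1-\delta$.
\end{corollary}

\begin{proof}
Take $\varepsilon\le\delta/6$ and the Hamming model on $q\ge1/\varepsilon$
actions. Let $B\subseteq\Sigma^N$ be the set from the proof of
Theorem~\ref{thm:hard}, with $a_0^N$ added to make it nonempty. For
$y\in\Sigma^N$, let $\hat y\in(\Sigma\times\Gamma)^N$ pair $y$ letter by
letter with $\sigma$. Put $R_1=\{\hat y:y\in\Sigma^N\}^*$ and
$R_2=\{\hat y:y\in B\}^*$. If the formula is unsatisfiable, then $R_1=R_2$.

Otherwise, let $X=E(u)^J$ for a solution $u$. By fact (b) and
Theorem~\ref{thm:code}(3), each $y\in B$ agrees with $X$ in at most
$2\varepsilon N$ positions. A common subsequence of $\hat X$ and $\hat y$
therefore has length at most $3\varepsilon N$.

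Compare $\hat X^t$ with a word of $R_2$ that has $t'$ blocks. An
order-preserving matching joins at most $t+t'$ pairs of blocks, so it matches
at most $3\varepsilon(t+t')N$ letters. Every unmatched letter of the longer
word needs an edit. The edit distance is thus at least
$(1-6\varepsilon)\max(t,t')N\ge(1-\delta)tN$.
\end{proof}

\section{Conclusion}

\mypara{Summary.}
For every fixed error model with finite prices and $\rho>0$, the
limit-average trace distance is quasi-NP-hard to approximate, even for
deterministic interfaces without inputs. For the component that allows every
output, the hardness begins exactly below the error achieved by inspecting
constant behaviors. For strongly connected specifications, approximation is
in NP. The same codes give an unconditional lower bound for approximate
determinization, and hardness for covering radii and edit distances.

\mypara{Future work.}
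Our reduction is not polynomial. It has $\log K$ levels, and each needs a
field with $\Omega(\log K)$ elements to keep the total loss
in~\eqref{eq:inv} small. We do not know whether the resulting factor
$\log\log K$ in the exponent can be removed. In particular, it remains open
whether additive approximation is NP-hard under polynomial-time reductions,
and whether $2^{n^{o(1)}}$ states always suffice for approximate
determinization. It also remains to find the best additive error when the
component is part of the input.

\end{document}
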